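\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\algrule}{\par\noindent\rule{\textwidth}{.5pt}\par}

\title{Differentially Private Histograms of Optimal Length\\ on Finite Computers}
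\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits it takes to publish a histogram of $n$ rows over a large universe $\cX$ with pure $\eps$-differential privacy, when every bin must be as accurate as under the Laplace Mechanism. Balcer and Vadhan (ITCS 2018) matched that accuracy up to constant factors in strict polynomial time, using a representation whose length and evaluation time are $\tilde O((n/\eps)\log|\cX|)$. Lolck and Pagh (SODA 2024) obtained $O(n\log|\cX|)$ bits and expected evaluation time $O(\log\log|\cX|)$.

We show that the optimal length is asymptotically $\eps n/(2\ln 2)$ bits whenever $\log|\cX|\ll\eps n\ll|\cX|$, and that it is compatible with constant evaluation time. For every constant $\eta>0$, we give a discrete, purely private algorithm that outputs $(1+\eta)\eps n/(2\ln 2)+O(\log|\cX|)$ bits, including all hash functions. Its per-query and simultaneous errors are at most $1+\eta$ times the error bounds of the Laplace Mechanism. Given the true counts, it runs in strict time $O(n+\log|\cX|)$, and any count can be read in worst-case constant time. We prove that the leading constants of the length and of the per-query error are both optimal.
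\end{abstract}

\section{Introduction}

A proof of \emph{differential privacy} \cite{DMNS06} applies to a program only if the program samples the distribution that the proof analyzes. Floating-point noise can violate this requirement \cite{Mir12}, and a running time that depends on the noise can reveal it. For these reasons, Balcer and Vadhan \cite{BV18} proposed designing private algorithms in discrete models of computation with strict bounds on running time. They carried out this program for the \emph{histogram} of a dataset $D\in\cX^n$, which lists the number $c_x$ of rows equal to each $x\in\cX$.

The benchmark for this problem is the Laplace Mechanism \cite{DMNS06}. When neighboring datasets differ by the replacement of one row, it adds noise of scale $2/\eps$ to every bin. Its noisy counts $\tc_x$ satisfy each of the following with probability at least $1-\beta$:
\begin{description}
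\item[Per-Query Error:] $|\tc_x-c_x|\le(2/\eps)\ln(1/\beta)$ for any one bin $x$.
\item[Simultaneous Error:] $\max_x|\tc_x-c_x|\le(2/\eps)\ln(|\cX|/\beta)$.
\end{description}

When $\cX$ is exponentially large, the noisy counts cannot all be written down. One remedy is to output a sparse histogram, which Kerschbaum, Lee and Wu \cite{KLW25} do in deterministic linear time. However, sparsity forces the per-query error to grow with $\log|\cX|$ \cite{BV18}. Balcer and Vadhan therefore also gave an algorithm that outputs a compact description of a dense histogram \cite[Thms.~1.6 and 8.6]{BV18}. It has per-query error $\lceil(5/\eps)\ln(2/\beta)\rceil$. Its running time, its output length and the time to evaluate one count are all $\tilde O((n/\eps)\log|\cX|)$.

Aum\"uller, Lebeda and Pagh \cite{ALP21} reduced the evaluation time to $O(\log|\cX|)$, using $O(k\log(|\cX|+n))$ bits for histograms with $k=\Omega(\log|\cX|)$ nonempty bins. Lolck and Pagh \cite{LP24} reached expected evaluation time $O(\log\log|\cX|)$ with $O(n\log|\cX|)$ bits. Both algorithms lose a constant factor in error. We obtain constant evaluation time together with the optimal leading constants for per-query error and length.

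\begin{theorem}[Histograms of Optimal Length, informal statement of Thm.~\ref{thm:main}]\label{thm:intro}
Fix $\eta>0$. For every finite $\cX$, $n$ and rational $\eps\in(0,1]$, some $(\eps,0)$-differentially private histogram algorithm has the following guarantees, for all $\beta$ between $1/\mathrm{poly}(|\cX|)$ and $1/2$:
\begin{itemize}
\item Per-query error $(1+\eta)\cdot(2/\eps)\ln(1/\beta)$.
\item Simultaneous error $(1+\eta)\cdot(2/\eps)\ln(|\cX|/\beta)$.
\item Output length $(1+\eta)\cdot\eps n/(2\ln2)+O(\log|\cX|)$ bits.
\item Strict running time $O(n+\log|\cX|)$, given the list of nonzero counts.
\item Worst-case time $O(1)$ to evaluate a count.
\end{itemize}
\end{theorem}

The output thus has about $0.72\,\eps$ bits per row. It is self-contained: evaluation uses no shared randomness and no ideal hash function. For datasets with at most $k$ nonempty bins, where $k$ is public, the same algorithm can be set to output $O(k\log(n|\cX|))$ bits.

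\begin{figure}[H]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{cccc}
 & Per-Query Error & Length in Bits & Evaluation Time\\ \hline
\cite{BV18} & $\lceil\frac5\eps\ln\frac2\beta\rceil$ & $\tilde O(\frac n\eps\log|\cX|)$ & $\tilde O(\frac n\eps\log|\cX|)$\\
\cite{ALP21}, $k=n$ & $O(\frac1\eps\ln\frac1\beta)$ & $O(n\log(|\cX|+n))$ & $O(\log|\cX|)$\\
\cite{LP24} & $O(\frac1\eps)$ expected & $O(n\log|\cX|)$ & $O(\log\log|\cX|)$ expected\\
Theorem \ref{thm:intro} & $(1+\eta)\frac2\eps\ln\frac1\beta$ & $(1+\eta)\frac{\eps n}{2\ln2}+O(\log|\cX|)$ & $O(1)$
\end{tabular}
\caption{Compact histograms with pure differential privacy. The first row assumes shorter machine words than the others; see Section~\ref{sec:model}.}
\end{figure}

Neither leading constant can be improved.

\begin{theorem}[Lower Bounds, informal statement of Cor.~\ref{cor:lower}]
Suppose that a histogram algorithm has per-query error $B\ln(1/\beta)$ for all $\beta\in[1/|\cX|,1/2]$, where $B\ge1$.
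\begin{itemize}
\item If $1\ll n/B\ll|\cX|$, then it outputs at least $(1-o(1))\cdot n/(B\ln2)$ bits, whether or not it is private.
\item If it is $(\eps,0)$-differentially private and $\eps n,|\cX|\gg1$, then $B\ge(2-o(1))/\eps$.
\end{itemize}
\end{theorem}

The second item raises the constant $1/2$ in the per-query lower bound of \cite[Thm.~7.1]{BV18} to $2$.

Our starting point is that Laplace noise is the difference of two exponential random variables. We subtract the first explicitly and let the second arise as the error of a lossy data structure. This data structure, which we call a \emph{filter}, rarely underestimates a count, and its overestimates have an exponential tail. The subtracted noise ensures that adding a row never makes an output much \emph{less} likely. So the filter only has to ensure that adding a row never makes an output much \emph{more} likely. This one-sided condition can be met even when the hash functions behave badly, which is what lets us keep pure privacy.

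The filter stores the first few units of each count in unary, using a codebook of constant size. It stores the remainder together with a fingerprint of $x$ whose length is proportional to the remainder. To search these fingerprints in constant time, we use the fact that a fingerprint of length $\ell$ may be discarded with probability exponentially small in $\ell$. Whenever indexing a bucket turns out to be expensive, we discard its shortest fingerprints, and the survivors are long enough to pay for the index.

Several ingredients come from earlier work. Randomized rounding, unary encoding and the separate treatment of small and large counts appear in \cite{ALP21}. The closest ancestor of our framework is due to Patel, Persiano, Seo and Yeo \cite{PPSY25}. They represent a \emph{set} of size $k$ in about $k\eps\log e$ bits by dropping elements at random and embedding the rest in a linear system. Their purely private version has evaluation time $O(k)$ and assumes a fully random hash function. One-sided privacy conditions and one-sided noise were studied in \cite{DKHMM17,Tak21}. Fingerprint filters and their space lower bound go back to Carter et al.\ \cite{CFGMW78}, and hiding records among dummies follows the privacy blankets of \cite{BBGN19,KLW25}.

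We claim no novelty for the order of magnitude $\eps n$ by itself. The table of \cite{ALP21} can be sized by the sum of the counts instead of the sparsity, as in the OpenDP library. This gives order $\eps n$ bits plus hash seeds, with logarithmic evaluation time and constant-factor losses. Private mechanisms can also be compressed by random coding with shared or pseudorandom strings \cite{FT21,LCOL24}. In this way Hillebrand, Suppakitpaisarn and Shibuya \cite{HSS25} compress randomized response on a $k$-sparse vector to $O(\eps k)$ expected bits with constant evaluation time, losing a factor greater than two in $\eps$. They code small random blocks separately, as we do for small counts. Our contribution is to determine the sharp constants and to attain them together, with constant evaluation time, strict running time and no assumptions.

The hidden constants in Theorem~\ref{thm:intro} grow very quickly as $\eta\to0$, so the algorithm is not practical as stated. It would be interesting to make them polynomial in $1/\eta$.

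\section{Preliminaries}

We write $\N=\{0,1,\dots\}$, $[k]_+=\{1,\dots,k\}$ and $(y)_+=\max\{y,0\}$, and $\log$ has base two. Let $e_x\in\N^\cX$ be the unit vector at $x$. For $T\in\N^\cX$, let $\mass_J(T)=\sum_x\min\{T_x,J\}$. We write $G\sim\Geo(p)$ for the \emph{one-sided} geometric distribution, $\Pr[G=j]=p(1-p)^j$ for $j\in\N$. The \textbf{randomized rounding} of $y\ge0$ is the random variable on $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$.

Throughout, $\theta\le1/64$ is the reciprocal of a power of two, and
\[
\rho=1-\theta,\qquad\lambda=\theta-3\theta^2,\qquad\Lambda=1+\theta+6\theta^2 .
\]
By Taylor expansion,
\begin{equation}\label{eq:const}
e^{\theta}\le\frac1\rho\le e^{\theta+0.51\theta^2},\qquad
\frac{1+\theta^2}{1-\theta^2}\le e^{2.01\theta^2},\qquad
e^{\theta+5.01\theta^2}\le\Lambda\le e^{\lambda+9\theta^2}.
\end{equation}
From now on, $O(\cdot)$ hides absolute constants and $O_\theta(\cdot)$ hides constants that depend only on $\theta$.

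\subsection{Differential Privacy and Histograms}

We assume $|\cX|\ge2$. Datasets in $\cX^n$ are \textbf{neighbors} if one is obtained from the other by replacing one row.

\begin{definition}[\cite{DMNS06}]
An algorithm $\cM$ on $\cX^n$ with discrete output is \textbf{$(\eps,0)$-differentially private} if $\Pr[\cM(D)=z]\le e^\eps\Pr[\cM(D')=z]$ for all neighbors $D,D'$ and all $z$.
\end{definition}

A \textbf{histogram algorithm} outputs a string from which a deterministic procedure, knowing the public parameters, computes a count $\tc_x$ for any $x\in\cX$. We allow rational counts. Rounding them to integers adds at most $1/2$ to the error.

\begin{definition}[\cite{BV18}]
A histogram algorithm has \textbf{$(a,\beta)$-per-query accuracy} on $D$ if $\Pr[|\tc_x-c_x|>a]\le\beta$ for each $x$. It has \textbf{$(a,\beta)$-simultaneous accuracy} on $D$ if $\Pr[\max_x|\tc_x-c_x|>a]\le\beta$. When no dataset is named, the guarantee is for all datasets.
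\end{definition}

\subsection{Model of Computation}\label{sec:model}

As in \cite{ALP21,KLW25}, we use a word RAM whose $w$-bit words can hold an element of $\cX$ or a numerical parameter. Rationals are pairs of integers. Integer arithmetic, shifts, bitwise operations, finding the leading bit and drawing a word of fair bits take unit time. Each such operation costs $\tilde O(w)$ in the short-word model of \cite{BV18}.

As in \cite{KLW25}, the input is the true histogram, given as a list of nonempty bins and their counts. Producing this list from raw rows takes one deterministic sort, in time $O(n\log\log n)$ \cite{Han04}. Since our time bounds hold for every execution, all executions can be padded to the same duration.

\subsection{Hashing and Static Data Structures}

We use three standard tools. A proof of the first is included in Appendix~\ref{app:hash}.

\begin{lemma}[\cite{Die96}]\label{lem:hash}
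For constant $r$, there is an $r$-wise independent family of functions from $\zo^u$ to $\zo^v$ whose members are described by $O_r(u+v)$ uniform bits. For $u,v=O(w)$, they can be evaluated in time $O_r(1)$.
\end{lemma}

\begin{proposition}[dictionaries \cite{FKS84}]\label{prop:fks}
Given $k\ge1$ distinct $i$-bit keys with $v$-bit values, where $1\le i,v\le O(w)$, one can build in expected time $O(k)$ a structure of $O(k(i+v))$ bits that returns the value of a key, or reports its absence, in worst-case time $O(1)$.
\end{proposition}

An \textbf{attempt} runs this construction with fresh coins and stops it after twice the bound on its expected time. An attempt takes strict time $O(k)$ and succeeds with probability at least $1/2$.

\begin{proposition}[Elias--Fano coding with select \cite{Eli74,Cla96}]\label{prop:ef}
A nondecreasing sequence of $N$ integers in $[0,S]$ can be stored in $N\log(2+S/N)+O(N)$ bits so that any entry can be read in time $O(1)$. The structure can be built deterministically in time $O(N+S)$.
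\end{proposition}

\section{A General Framework for Privacy from One-Sided Error}\label{sec:framework}

In this section we reduce histogram release to a problem that does not involve $\eps$. A \textbf{filter} is a randomized algorithm $\cF$ that takes $T\in\N^\cX$ and produces an output from which an estimate $V_x\in\N$ of each $T_x$ is decoded. We ask for two properties.

\begin{definition}
A randomized map $\cF$ on $\N^\cX$ with discrete output is \textbf{$A$-rising at $(T,x)$} if $\Pr[\cF(T+e_x)=z]\le A\cdot\Pr[\cF(T)=z]$ for all $z$. It is \textbf{$A$-rising} if this holds for all $T$ and $x$.
\end{definition}

This property is preserved by post-processing. The factors multiply under adaptive composition, because the probability of a sequence of outputs is a product of conditional probabilities.

\begin{definition}
A filter is \textbf{$\gamma$-tight at $T$} if, when it is run on $T$, there is for each $x$ an event $\Bad$ of probability at most $\gamma$ such that for all integers $d\ge1$
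\[
\Pr[V_x\ge T_x+d,\ \neg\Bad]\le(1+\theta)^2e^{-\lambda d}
\quad\text{and}\quad
\Pr[V_x\le T_x-d,\ \neg\Bad]\le\theta e^{-2\theta d}.
\]
\end{definition}

\algrule
\begin{algorithm}\label{alg:hist}
${\tt FilterHistogram}_{\cF,s}(D)$ for $D\in\cX^n$, where $\cF$ is a filter and $s>0$
\begin{enumerate}
\item Independently for each $x$, let $t_x$ be the randomized rounding of $s\cdot c_x$.
\item Let $T_x=(t_x-G_x)_+$ for independent $G_x\sim\Geo(\theta)$.
\item Release $\cF(T)$. The count of $x$ is $\tc_x=\min\{n,V_x/s\}$.
\end{enumerate}
\end{algorithm}
\algrule

Empty bins have $T_x=0$ and need no work. Any other $T_x$ can be sampled exactly with at most $t_x$ coin flips.

\begin{lemma}\label{lem:framework}
Let $\cF$ be a $\Lambda$-rising filter. Then ${\tt FilterHistogram}_{\cF,s}$ has the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $(2s(\Lambda-1),0)$-differentially private.
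\item Fix $x$ and condition on the vector $t$. Suppose that $\gamma\le\theta$ and that $\cF$ is $\gamma$-tight at every $T$ that is coordinatewise at most $t+(\theta^{-2}+1)e_x$. Then for all $a\ge0$,
\[
\Pr[|\tc_x-c_x|>a]\le(1+O(\theta))\,e^{-\lambda sa}+\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of i]
Fix an output $z$ and let $P(t)$ be its probability given $t$. For fixed $G$, raising $t_x$ by one either leaves $T$ unchanged or adds $e_x$ to it. Hence $P(t+e_x)\le\Lambda P(t)$. In the other direction, the event $G_x\ge1$ has probability $\rho$, and conditioned on it $G_x-1\sim\Geo(\theta)$. Hence $P(t+e_x)\ge\rho P(t)\ge P(t)/\Lambda$.

For a real vector $y\ge0$, let $f(y)$ be the expectation of $P$ at the randomized rounding of $y$. Fix all coordinates except $y_x$. Between consecutive integers, $f$ is affine in $y_x$, and its values at the two endpoints are within a factor $\Lambda$ of each other. So either $f$ vanishes for all $y_x$, or $\ln f$ is $(\Lambda-1)$-Lipschitz in $y_x$. Replacing a row moves at most two coordinates of $y=s\cdot c$, each by $s$.
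\end{proof}

\begin{proof}[Proof of ii]
Let $Z=V_x-t_x$, $H=t_x-T_x=\min\{G_x,t_x\}$ and $\psi=\E[e^{-\lambda H}]\le1$. Let $\Bad$ be the event given by tightness at the realized $T$, and let $k\ge1$ be an integer. Conditioning on $T$ gives
\begin{equation}\label{eq:up}
\Pr[Z\ge k,\ \neg\Bad]\le(1+\theta)^2\,\psi\,e^{-\lambda k}.
\end{equation}
The event $Z\le-k$ is impossible if $k>t_x$, so assume $k\le t_x$. If $H=h<k$, this event requires $V_x\le T_x-(k-h)$. Therefore
\begin{equation}\label{eq:down1}
\Pr[Z\le-k,\ H<k,\ \neg\Bad]\le\sum_{h<k}\theta\rho^h\cdot\theta e^{-2\theta(k-h)}
\le\theta^2e^{-\theta k}\sum_{i\ge1}e^{-\theta i}\le\theta e^{-\lambda k}.
\end{equation}

For the case $H\ge k$, we first show that a rising filter must overestimate. Fix $T\le t$ and an integer $0\le h\le\theta^{-2}$. On input $T+(h+1)e_x$, tightness gives $V_x>T_x+h$ with probability at least $1-\theta-\gamma$. So on input $T$, by \eqref{eq:const},
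\[
\Pr[V_x>T_x+h]\ge(1-2\theta)\Lambda^{-(h+1)}\ge e^{-\lambda h}(1-4\theta-9\theta^2h)\ge e^{-\lambda h}-O(\theta),
\]
where the last step uses $he^{-\lambda h}\le1/\lambda$. The resulting bound also holds for $h>\theta^{-2}$, since then $e^{-\lambda h}\le\theta$.

The event $H\ge k$ has probability $\rho^k$. Conditioned on it, $H-k$ is distributed as $\min\{G_x,t_x-k\}$, so $\E[e^{-\lambda(H-k)}\mid H\ge k]\ge\psi$. Since $Z\le-k$ is equivalent to $V_x\le T_x+(H-k)$,
\begin{equation}\label{eq:down2}
\Pr[Z\le-k,\ H\ge k]\le e^{-\lambda k}\,(1-\psi+O(\theta)).
\end{equation}
Adding \eqref{eq:up}, \eqref{eq:down1} and \eqref{eq:down2} yields $\Pr[|Z|\ge k]\le(1+O(\theta))e^{-\lambda k}+\gamma$, which is also true for $k=0$. Finally, $|t_x-sc_x|<1$, so $|\tc_x-c_x|>a$ implies $|Z|\ge\lfloor sa\rfloor$. Taking $k=\lfloor sa\rfloor$ costs another factor of at most $e^\lambda=1+O(\theta)$.
\end{proof}

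We will take $s\approx\eps/(2\theta)$, so that $\|T\|_1$ is at most about $\eps n/(2\theta)$. It remains to build a rising, tight filter that spends about $\theta/\ln2$ bits per unit of $T$. We split each $T_x$ at a threshold $K$. This is a power of two that depends only on $\theta$, and we fix it in Section~\ref{sec:main}.

\section{Storing Small Counts}\label{sec:small}

We store $\min\{T_x,K\}$ by inserting the keys $(x,1),(x,2),\dots$ into a membership structure whose false-positive rate is about $\rho$. The keys are hashed to cells within small blocks. For each block we name a set from a fixed codebook that covers the occupied cells.

\subsection{The Codebook}

\begin{lemma}\label{lem:code}
Let $L,Q\ge1$ be integers and $M=\lceil3(Q+1)\theta^{-6}\rho^{-L}\rceil$. There are sets $S_0,\dots,S_M\subseteq[Q]_+$ and, for each $I\subseteq[Q]_+$, a distribution $\pi_I$ on $\{0,\dots,M\}$ with dyadic probabilities, such that:
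\begin{enumerate}[label=\roman*.]
\item $\pi_I(i)>0$ only if $I\subseteq S_i$.
\item $\pi_{I\cup\{q\}}(i)\le e^{\theta+3\theta^2}\pi_I(i)$ for all $I$, $q$ and $i$.
\item If $|I|\le L$ and $q\notin I$, then $\Pr_{i\sim\pi_I}[q\in S_i]\le e^{-\lambda}$.
\end{enumerate}
\end{lemma}

Part \textit{ii} places no bound on $|I|$, so an overloaded block costs accuracy but not privacy.

\begin{proof}
Let $\omega=\theta^2\rho^L$. Draw $S_1,\dots,S_M$ by including each element independently with probability $\rho$. For a fixed $I$, the fraction of these sets that contain $I$ has mean $p=\rho^{|I|}$. By Bernstein's inequality, it differs from $p$ by more than $\theta^2(p+\omega)$ with probability at most
\[
2\exp\left(-\tfrac38M\theta^4(p+\omega)\right)\le2e^{-(Q+1)} .
\]
There are $2^Q$ sets $I$, so we may fix an outcome in which no such deviation occurs.

Give each of these sets weight $1/M$, and give $S_0=[Q]_+$ weight $\omega$. The total weight $\mu(I)$ of the sets containing $I$ then lies in $(1\pm\theta^2)(\rho^{|I|}+\omega)$. Let $\pi_I$ choose among these sets in proportion to weight. This gives Part \textit{i}.

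Part \textit{ii} is trivial for $q\in I$. For $q\notin I$, the ratio $\pi_{I\cup\{q\}}(i)/\pi_I(i)$ on the support of $\pi_{I\cup\{q\}}$ is
\[
\frac{\mu(I)}{\mu(I\cup\{q\})}\le\frac{1+\theta^2}{1-\theta^2}\cdot\frac1\rho<e^{\theta+3\theta^2}.
\]
If also $|I|\le L$, then $\omega\le\theta^2p$, and the probability in Part \textit{iii} is
\[
\frac{\mu(I\cup\{q\})}{\mu(I)}\le\frac{1+\theta^2}{1-\theta^2}\cdot\frac{\rho p+\omega}{p+\omega}
\le e^{2.01\theta^2}(\rho+\theta^3)<e^{-\lambda}.
\]
These are finitely many strict inequalities. They remain true when each $\pi_I$ is replaced by a sufficiently close dyadic distribution with the same support.
\end{proof}

We take $Q=L^2$, where $L$ is a power of two so large that
\begin{equation}\label{eq:L}
\frac{4K^2}{\theta^2L}\le\theta e^{-\theta K}
\qquad\text{and}\qquad
\lceil\log(M+1)\rceil\le(1+\theta)\frac{\theta L}{\ln2}.
\end{equation}
The second condition holds for large $L$ because $\log M\le(\theta+0.51\theta^2)L/\ln2+O(\log(L/\theta))$. The codebook and the distributions $\pi_I$ depend only on $\theta$, and are part of the program.

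\subsection{The Algorithm}

\algrule
\begin{algorithm}
${\tt Unary}(T)$ for $T\in\N^\cX$
\begin{enumerate}
\item Let $A=\{(x,j):1\le j\le\min\{T_x,K\}\}$ and $m_1=|A|+G$, where $G\sim\Geo(\theta^2)$.
\item Let $N_1=\lceil(1+\theta)^2m_1/L\rceil+L$. Draw a $3$-wise independent function $g$ that assigns to each key in $\cX\times[K]_+$ a \emph{block} in $[N_1]_+$ and an independent uniform \emph{cell} in $[Q]_+$, where each block has probability at most $(1+\theta)/N_1$.
\item Independently for each block, draw an index from $\pi_I$, where $I$ is the set of cells of the keys of $A$ in that block.
\item Return $m_1$, $g$ and the $N_1$ indices.
\end{enumerate}
\end{algorithm}
\algrule

We obtain $g$ from Lemma~\ref{lem:hash}, reducing $\lceil\log(N_1/\theta)\rceil$ of the output bits modulo $N_1$ to get the block. A key \textbf{passes} if its cell lies in the set named by its block. Let $U_x$ be the largest $j\in\{0,\dots,K\}$ such that $(x,1),\dots,(x,j)$ all pass.

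\begin{lemma}\label{lem:unary}
${\tt Unary}$ has the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $1$-rising at $(T,x)$ if $T_x\ge K$, and $e^{\theta+3\theta^2}/(1-\theta^2)$-rising there otherwise.
\item $U_x\ge\min\{T_x,K\}$ always, and $\Pr[U_x\ge T_x+d]\le(1+\theta)e^{-\lambda d}$ for $1\le d\le K-T_x$.
\item The output has at most $(1+O(\theta))\,\theta m_1/\ln2+O_\theta(\log|\cX|)$ bits. Steps 2--4 take time $O_\theta(m_1+1)$, and $U_x$ can be evaluated in time $O_\theta(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of i]
If $T_x\ge K$, then $A$ does not change. Otherwise $A$ gains one key. This raises the probability of any value of $m_1$ by a factor of at most $1/(1-\theta^2)$. Given $m_1$ and $g$, it adds at most one cell to one block, and Lemma~\ref{lem:code} Part \textit{ii} applies.
\end{proof}

\begin{proof}[Proof of ii]
Keys of $A$ always pass, which gives the first claim. For the second, fix $m_1$ and consider the $d$ keys $(x,T_x+1),\dots,(x,T_x+d)$. None of them is in $A$.

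Condition on the hash value of one of these keys. The number of keys of $A$ in its block is a sum of pairwise independent indicators with mean at most $L/(1+\theta)$. By Chebyshev's inequality it exceeds $L$ with probability at most $2/(\theta^2L)$. Some key of $A$ has the same block and cell with probability at most $L/Q=1/L$. In addition, any two of the $d$ keys share a block with probability at most $2/L$.

By a union bound and \eqref{eq:L}, one of these events occurs with probability at most $4K^2/(\theta^2L)\le\theta e^{-\lambda d}$. For any other $g$, the $d$ keys pass independently, each with probability at most $e^{-\lambda}$ by Lemma~\ref{lem:code} Part \textit{iii}.
\end{proof}

\begin{proof}[Proof of iii]
By \eqref{eq:L}, the indices take at most $(1+\theta)^3\theta m_1/\ln2+O_\theta(1)$ bits. The rest takes $O_\theta(\log|\cX|+\log(m_1+2))\le\theta^2m_1+O_\theta(\log|\cX|)$ bits. Each key and each block is handled in time $O_\theta(1)$, and an evaluation tests at most $K$ keys.
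\end{proof}

\section{Storing Large Counts}\label{sec:large}

Reading a large count in unary would take too long. We instead store a noisy version of $(T_x-K)_+$ in binary, labelled by a fingerprint of $x$.

\subsection{Fingerprints}

Let $r=1+12/\theta$, and fix a dyadic constant $\alpha$ with $\lambda\le\alpha\ln2\le\theta-2\theta^2$. This section has two further parameters, a power of two $N$ and an integer $b\ge1/\theta$. Define
\[
\ell(j)=\min\{b,\ 1/\theta+\lfloor\alpha j\rfloor\}.
\]
A \textbf{record} consists of a \emph{bucket} in $[N]_+$, a \emph{level} $j\in\N$ and a \emph{fingerprint} in $\zo^{\ell(j)}$. We call $\ell(j)$ its \emph{length}. Given $h:\cX\to[N]_+\times\zo^b$, a record \textbf{matches} $x$ if its bucket is the first component of $h(x)$ and its fingerprint is a prefix of the second. Exactly one record of each level matches $x$.

\algrule
\begin{algorithm}
${\tt Records}_{N,b}(T)$ for $T\in\N^\cX$
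\begin{enumerate}
\item Draw $h$ from an $(r+1)$-wise independent family.
\item Independently for each $x$, with probability $\min\{1,T_x/K\}$, let $x$ contribute the record that matches it at level $(T_x-K)_++G'_x$, where $G'_x\sim\Geo(\theta)$.
\item Independently for each bucket, create a $\Geo(1/2)$ number of \emph{dummy} records. Each has an independent level from $\Geo(\theta^2)$ and a uniform fingerprint.
\item Return $h$ and the multiset $R$ of all these records.
\end{enumerate}
\end{algorithm}
\algrule

\begin{lemma}\label{lem:recpriv}
Let $K\ge2^{1+1/\theta}/\theta^3$. Then ${\tt Records}_{N,b}$ is $(1/\rho)$-rising at $(T,x)$ if $T_x\ge K$, and $(1+\theta^2)$-rising there otherwise.
\end{lemma}

\begin{proof}
Fix $h$. If $T_x\ge K$, the only change is that the geometric level of the record of $x$ shifts up by one. This raises the probability of each level by a factor of at most $1/\rho$.

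Now let $T_x<K$. Under both $T$ and $T+e_x$, the record $Y$ that $x$ may contribute equals $y_j$ with probability $\theta\rho^j$, where $y_j$ is the record matching $x$ at level $j$. Let $\nu$ be the distribution of one dummy in the bucket of $x$. Then
\[
\nu(y_j)=\theta^2(1-\theta^2)^j2^{-\ell(j)}\ge\theta^22^{-1/\theta}e^{-2\theta^2j}e^{-(\theta-2\theta^2)j}\ge\theta^22^{-1/\theta}\rho^j .
\]
Let $B$ be the multiset of dummies in that bucket. For a multiset $P$ of $k$ records in the bucket, with multiplicities $P(y)$,
\[
\Pr[B=P]=2^{-k-1}\,k!\prod_y\frac{\nu(y)^{P(y)}}{P(y)!}.
\]
Removing one copy of $y$ from $P$ multiplies this probability by $2P(y)/(k\nu(y))$. So for $k\ge1$,
\[
\Pr[B+\{Y\}=P]=\Pr[B=P]\cdot\sum_j\theta\rho^j\,\frac{2P(y_j)}{k\,\nu(y_j)}
\le\frac{2^{1+1/\theta}}{\theta}\Pr[B=P]\le\theta^2K\cdot\Pr[B=P].
\]
For $k=0$ the left side is zero.

Fix a value of $R$. Let $p_1$ and $p_0$ be its probabilities when $x$ does and does not contribute. All other records are independent of $B$ and $Y$, so $p_1\le\theta^2Kp_0$. Under $T$, the probability is $p=p_0+(T_x/K)(p_1-p_0)$. Under $T+e_x$, it is $p+(p_1-p_0)/K$. If $p_1\le p_0$, there is no increase. Otherwise $p\ge p_0$, and the increase is at most $\theta^2p_0\le\theta^2p$.
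\end{proof}

\subsection{Packing the Records}

We next turn $R$ into a data structure. This step is post-processing, so its behavior may depend on $R$ in any way. The \textbf{payload} of a record of level $j$ is the Elias gamma code of $j+1$ followed by the fingerprint. It has $p(j)=\ell(j)+2\lfloor\log(j+1)\rfloor+1$ bits.

\algrule
\begin{algorithm}
${\tt Pack}(R)$ for a multiset $R$ of records
\begin{enumerate}
\item Sort each bucket lexicographically by fingerprint, breaking ties by the code of the level.
\item In each bucket, run the following rounds for $i=1,2,\dots$:
\begin{enumerate}
\item Discard the records of length less than $i/\theta$. If none remain, stop.
\item If some $i$-bit string is a prefix of the fingerprints of more than $r$ remaining records, go to the next round.
\item Make up to $r$ attempts to build a dictionary that maps each occurring $i$-bit prefix to the position of the first remaining record with that prefix. If one succeeds, stop.
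\end{enumerate}
\item Encode each nonempty bucket by a header, its dictionary, an array of pointers to the surviving payloads, and those payloads. The header holds $i$ and the sizes of the parts, in gamma code.
\item Return the encodings, with their starting positions stored by Proposition~\ref{prop:ef}.
\end{enumerate}
\end{algorithm}
\algrule

Because of Step 1, the output depends on the multiset $R$ and not on the order in which it was generated. Let $Y_x$ be the largest level of a surviving record that matches $x$, or $0$ if there is none.

\begin{lemma}\label{lem:pack}
Let $P$ be the total payload of $R$, and suppose that $b$ and the bit lengths of all levels are $O_\theta(w)$. In every execution, ${\tt Pack}(R)$ outputs at most $(1+O(\theta))P+O_\theta(N+|R|)$ bits and takes time $O_\theta(N+P)$. Given $h(x)$, the value $Y_x$ can be computed in time $O_\theta(1)$. None of the hidden constants depends on $K$.
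\end{lemma}

\begin{proof}
Consider a bucket that stops in round $i$ with $k\ge1$ survivors of total payload $P'$. Step 2a gives $ki\le\theta P'$, and Step 2b gives $k\le r2^i$. The dictionary therefore has $O(k(i+\log r))\le O(\theta P')+O_\theta(k)$ bits. The pointers and header take $O(k\log(2P'))+O_\theta(k)$ bits. Using $\log y\le\theta y+\log(1/\theta)$, we get
\[
k\log(2P')=k\log(P'/k)+k\log(2k)\le\theta P'+ki+O_\theta(k)\le2\theta P'+O_\theta(k).
\]
So the buckets occupy $S\le(1+O(\theta))P+O_\theta(|R|)$ bits in total. By the same bound on the logarithm, their starting positions take at most $\theta S+O_\theta(N)$ bits.

Step 1 takes time $O(N+P)$ using a trie for each bucket. A round takes time $O_\theta(1)$ for each record present, and a record of length $\ell$ is present in at most $\theta\ell+1$ rounds. This gives the running time.

To compute $Y_x$, locate the bucket of $x$, read $i$, and look up the first $i$ fingerprint bits of $h(x)$. Every surviving record that matches $x$ has this prefix. The records with this prefix are consecutive and number at most $r$, so we check each of them.
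\end{proof}

We now show that false matches and discarded records are both rare.

\begin{lemma}\label{lem:recacc}
Suppose that $\sum_y\min\{1,T_y/K\}\le N$, and apply ${\tt Pack}$ to the multiset from ${\tt Records}_{N,b}(T)$. Fix $x$ and let $T^+=(T_x-K)_+$. There is an event $\Bad'$ of probability at most $6\cdot2^{-b}$ such that:
\begin{enumerate}[label=\roman*.]
\item $\Pr[Y_x\ge T^++d,\ \neg\Bad']\le(1+\theta)e^{-\lambda d}$ for every integer $d\ge1$.
\item $\Pr[Y_x<T^+,\ \neg\Bad']\le\theta e^{-2\theta T^+}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a record \emph{foreign} if it lies in the bucket of $x$ and was not contributed by $x$. In expectation there is at most one contributed foreign record and exactly one dummy one. By pairwise independence and a union bound, for every $\ell$,
\begin{equation}\label{eq:match}
\Pr[\text{some foreign record of length at least $\ell$ matches $x$}]\le2\cdot2^{-\ell}.
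\end{equation}

Next, condition on $x$ contributing a record of length $\ell$. This event is independent of $h$ and of the other records. We claim that
\begin{equation}\label{eq:drop}
\Pr[\text{the record of $x$ is discarded}]\le4\cdot8^{-\ell}.
\end{equation}
Let $i_1=\lfloor\theta\ell\rfloor\ge1$ and $i_0=\lceil i_1/2\rceil$. Both $i_0$ and the number of rounds from $i_0$ to $i_1$ are at least $\theta\ell/4$. The record is discarded only if all these rounds are run and fail.

By $(r+1)$-wise independence, for $k\le r$ the expected number of $k$-sets of contributed foreign records is at most $1/k!$. The expected number of $(r-k)$-sets of foreign dummies is $\E\binom{G}{r-k}=1$, where $G\sim\Geo(1/2)$. These counts are independent, so the expected number of $r$-sets of foreign records is at most $e$. Given that a particular $r$-set is foreign, its fingerprints are independent and uniform, again by $(r+1)$-wise independence. Thus some $r$ foreign records share an $i_0$-bit prefix with probability at most $e\cdot2^{-(r-1)i_0}\le e\cdot8^{-\ell}$.

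If no such records exist, the test in Step 2b cannot fail in rounds $i_0,\dots,i_1$. Each of these rounds then fails with conditional probability at most $2^{-r}$, so all fail with probability at most $2^{-r\theta\ell/4}\le8^{-\ell}$. This proves \eqref{eq:drop}.

Let $\Bad'$ be the event that a foreign record of length $b$ matches $x$, or that $x$ contributes a record of length $b$ that is discarded. By \eqref{eq:match} and \eqref{eq:drop}, $\Pr[\Bad']\le6\cdot2^{-b}$. Note that a record of level $j$ whose length is less than $b$ has length at least $1/\theta+\alpha j-1$.

For Part \textit{i}, $x$ contributes a record of level at least $T^++d$ with probability at most $\rho^d\le e^{-\lambda d}$. Outside $\Bad'$, a foreign match at such a level has probability at most $4\cdot2^{-1/\theta}2^{-\alpha d}\le\theta e^{-\lambda d}$ by \eqref{eq:match}.

For Part \textit{ii}, we may assume $T^+\ge1$. Then $x$ always contributes a record of level at least $T^+$, and $Y_x<T^+$ only if it is discarded. Outside $\Bad'$, this has probability at most $32\cdot8^{-1/\theta}e^{-3\lambda T^+}\le\theta e^{-2\theta T^+}$ by \eqref{eq:drop}.
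\end{proof}

\section{Histograms of Optimal Length}\label{sec:main}

\subsection{The Combined Filter}

Reserving worst-case space for each of the two structures would double the length. We give them one shared budget instead, and output $\bot$ when it is exceeded. The same test makes the running time strict.

The parameters are $\gamma\in(0,\theta]$ and integers $m^*\ge m\ge6K\ln(6/\gamma)$. Let $N$ be the least power of two that is at least $m/K$, so that $6\ln(6/\gamma)\le N<2m/K$. Let
\[
b=\frac1\theta+\left\lceil\log\frac1\gamma\right\rceil,\qquad
J_0=\left\lceil\frac{b+2\lceil\log(2m^*+1)\rceil+1}{\alpha}\right\rceil,\qquad
J=K+J_0 .
\]
Below, $\sum_R$ denotes a sum over the records of $R$, and $j$ is the level of the record.

\algrule
\begin{algorithm}
${\tt Filter}_{m,m^*,\gamma}(T)$ for $T\in\N^\cX$
\begin{enumerate}
\item Run ${\tt Unary}(T)$, whose output includes $m_1$. Independently, let $(h,R)={\tt Records}_{N,b}(T)$.
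\item Return $\bot$ if any of the following holds:
\[
|R|>4N,\qquad m_1+\sum_R\min\{j,J_0\}>(1+\theta)m,\qquad\sum_Rj>2m^*.
\]
\item Otherwise return the output of ${\tt Unary}$, the function $h$ and ${\tt Pack}(R)$.
\end{enumerate}
The estimate is $V_x=U_x$ if $U_x<K$, and $V_x=K+Y_x$ if $U_x=K$. For the output $\bot$, it is $V_x=0$.
\end{algorithm}
\algrule

\begin{proposition}\label{prop:filter}
If $K$ is a sufficiently large power of two, depending only on $\theta$, then ${\tt Filter}_{m,m^*,\gamma}$ has the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $\Lambda$-rising.
\item It is $\gamma$-tight at every $T$ with $\mass_J(T)\le m$ and $\|T\|_1\le m^*$.
\item Its output always has at most $(1+O(\theta))\,\theta m/\ln2+O_\theta(\log(|\cX|/\gamma))$ bits.
\item Given the $k$ nonzero entries of $T$, it can be sampled exactly in strict time $O_\theta(k+m^*)$. Each $V_x$ can be evaluated in time $O_\theta(1)$.
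\end{enumerate}
\end{proposition}

We take $K\ge2^{1+1/\theta}/\theta^3\ge16/\theta^3$. The proof of Part \textit{iii} imposes one more lower bound on $K$.

\begin{proof}[Proof of i]
Steps 2 and 3 are post-processing of Step 1. By Lemmas~\ref{lem:unary} and \ref{lem:recpriv}, Step 1 is rising at $(T,x)$ with factor $1/\rho$ if $T_x\ge K$, and with factor $e^{\theta+3\theta^2}(1+\theta^2)/(1-\theta^2)$ otherwise. Both are at most $\Lambda$ by \eqref{eq:const}.
\end{proof}

\begin{proof}[Proof of ii]
We first bound the probability of $\bot$. The number of contributed records has mean $\sum_y\min\{1,T_y/K\}\le m/K\le N$. By a Chernoff bound it exceeds $2N$ with probability at most $e^{-N/3}$. There are more than $2N$ dummies only if $3N$ fair coins yield fewer than $N$ successes, which has probability at most $e^{-N/6}$.

Condition on which elements contribute and on the numbers of dummies, with $|R|\le4N$. The levels and $m_1$ involve at most $4N+1$ independent geometric variables, each stochastically dominated by $\Geo(\theta^2)$. Their sum $\Sigma$ therefore satisfies
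\[
\Pr[\Sigma>8N/\theta^2]\le\Pr[\mathrm{Bin}(8N/\theta^2,\theta^2)\le4N]\le e^{-N}.
\]
Moreover $8N/\theta^2\le16m/(K\theta^2)\le\theta m$. Since
\[
m_1+\sum_R\min\{j,J_0\}\le\mass_J(T)+\Sigma
\qquad\text{and}\qquad
\sum_Rj\le\|T\|_1+\Sigma,
\]
the output is $\bot$ with probability at most $3e^{-N/6}\le\gamma/2$.

For the analysis, run ${\tt Pack}$ even when the output is $\bot$. Then $U_x$ and $Y_x$ are always defined, and $U_x$ is independent of the pair $(Y_x,\Bad')$ from Lemma~\ref{lem:recacc}. Let $\Bad$ be the union of $\Bad'$ and the event that the output is $\bot$. Its probability is at most $6\cdot2^{-b}+\gamma/2\le\gamma$.

Consider the event that $V_x\ge T_x+d$ and $\Bad$ does not occur. If $T_x+d\le K$, it implies $U_x\ge T_x+d$. If $T_x\ge K$, it implies $Y_x\ge T^++d$. In the remaining case it implies both $U_x\ge K$ and $Y_x\ge d-(K-T_x)$. In each case, Lemmas~\ref{lem:unary} and \ref{lem:recacc} bound its probability by $(1+\theta)^2e^{-\lambda d}$.

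Outside $\Bad$ we have $V_x\ge\min\{T_x,K\}$. So $V_x\le T_x-d$ implies $d\le T^+$ and $Y_x<T^+$. By Lemma~\ref{lem:recacc}, this has probability at most $\theta e^{-2\theta d}$.
\end{proof}

\begin{proof}[Proof of iii]
Suppose that the output is not $\bot$. For $j\le J_0$ we have $p(j)\le(1+\theta)\alpha j+O_\theta(1)$. For $J_0<j\le2m^*$ we have $p(j)\le\alpha J_0$ by the choice of $J_0$. As $\alpha\le\theta/\ln2$ and $|R|\le4N$, Lemmas~\ref{lem:pack} and \ref{lem:hash} show that ${\tt Pack}(R)$ and $h$ together take at most
\[
(1+O(\theta))\frac{\theta}{\ln2}\sum_R\min\{j,J_0\}+C\cdot N+O_\theta(\log(|\cX|/\gamma))
\]
bits, where $C$ depends on $\theta$ but not on $K$. We require $K\ge2C/\theta^2$, so that $CN\le\theta^2m$. Now add the length from Lemma~\ref{lem:unary} and use the second test of Step 2.
\end{proof}

\begin{proof}[Proof of iv]
Generate $m_1$ and the records first, sampling each geometric variable one coin flip at a time. All coin biases are dyadic. Maintain the three totals of Step 2, and return $\bot$ as soon as one exceeds its limit. The totals never decrease, so stopping early does not change the output distribution.

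Each flip increases a total, completes one of $O(N)$ geometric variables, or decides whether one of the $k$ elements contributes. There are therefore $O(k+m^*)$ flips. If no limit is exceeded, then $m_1$ and the total payload are $O_\theta(m)$. The remaining claims follow from Lemmas~\ref{lem:unary} and \ref{lem:pack}.
\end{proof}

\subsection{The Main Theorem}

We state the result with a public capacity $W$. The choice $W=n$ covers all datasets and gives Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1]$. For every $\cX$, $n$ and rational $\eps,\beta_0\in(0,1]$, there is an integer $\tau=O_\eta(\log(n|\cX|/\beta_0)/\eps)$ such that for every $W\in[n]_+$ there is a histogram algorithm $\cM$ with the following properties:
\begin{enumerate}[label=\roman*.]
\item $\cM$ is $(\eps,0)$-differentially private on all of $\cX^n$.
\item On every dataset with $\sum_x\min\{c_x,\tau\}\le W$, and for every $\beta\in[\beta_0/|\cX|,1/2]$, $\cM$ has $(a,\beta)$-per-query accuracy for
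\[
a=(1+\eta)\cdot\frac2\eps\ln\frac1\beta .
\]
\item On the same datasets, and for every $\beta\in[\beta_0,1]$, $\cM$ has $(a,\beta)$-simultaneous accuracy for
\[
a=(1+\eta)\cdot\frac2\eps\ln\frac{|\cX|}\beta .
\]
\item The output of $\cM$ is a bit string of a fixed length, which is at most
\[
(1+\eta)\cdot\frac{\eps W}{2\ln2}+O_\eta\left(\log\frac{|\cX|}{\beta_0}\right).
\]
\item $\cM$ has strict running time $O_\eta(n+\log(|\cX|/\beta_0))$, and any count can be evaluated in worst-case time $O_\eta(1)$.
\end{enumerate}
\end{theorem}

For datasets with at most $k$ nonempty bins, one may take $W=\min\{n,k\tau\}$. The length is then $O_\eta(k\log(n|\cX|/\beta_0))$.

\medskip\noindent(Construction) Take $\theta$ to be at most a sufficiently small absolute constant times $\eta$. Choose $K$ by Proposition~\ref{prop:filter} and then $L$ by \eqref{eq:L}. Let $s^*=\eps/(2(\Lambda-1))$, and let $s\in[(1-\theta)s^*,s^*]$ be a dyadic rational with $O_\theta(w)$ bits. Then
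\begin{equation}\label{eq:s}
(1-O(\theta))\cdot\eps/2\le\lambda s\le\theta s\le\eps/2 .
\end{equation}
For a sufficiently large integer $C'$ depending only on $\theta$, set
\[
\gamma=\frac{\theta\beta_0}{|\cX|},\qquad
m=\lceil(1+\theta)sW\rceil+C'\left\lceil\log\frac1\gamma\right\rceil,\qquad
m^*=\lceil(2s+1)n\rceil+C'\left\lceil\log\frac1\gamma\right\rceil .
\]
Let $\cM={\tt FilterHistogram}_{\cF,s}$ with $\cF={\tt Filter}_{m,m^*,\gamma}$, and pad its output to a fixed length. Let $\tau=\lceil J/s\rceil$. This number has the stated size and does not depend on $W$.

\begin{proof}[Proof of i]
This follows from Proposition~\ref{prop:filter} Part \textit{i} and Lemma~\ref{lem:framework} Part \textit{i}, since $2s(\Lambda-1)\le\eps$.
\end{proof}

\begin{proof}[Proof of ii--iii]
Let $t$ be the rounded vector in Algorithm~\ref{alg:hist}. Because $J$ is an integer, $\min\{t_x,J\}$ is the randomized rounding of $\min\{sc_x,J\}\le s\min\{c_x,\tau\}$. The randomized rounding $\hat y$ of any $y$ satisfies $\E[(1+\theta)^{\hat y}]\le e^{\theta y}$. Hence $\E[(1+\theta)^{\mass_J(t)}]\le e^{\theta sW}$. By Markov's inequality, with probability at least $1-\gamma$,
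\[
\mass_J(t)\le\frac{\theta sW+\ln(1/\gamma)}{\ln(1+\theta)}\le(1+\theta)\left(sW+\frac{\ln(1/\gamma)}\theta\right)\le m-\theta^{-2}-1 .
\]
We also always have $\|t\|_1\le(s+1)n\le m^*-\theta^{-2}-1$. For such $t$, Proposition~\ref{prop:filter} Part \textit{ii} supplies the hypothesis of Lemma~\ref{lem:framework} Part \textit{ii}. So for all $x$ and $a\ge0$,
\[
\Pr[|\tc_x-c_x|>a]\le(1+O(\theta))\,e^{-\lambda sa}+2\gamma .
\]
Take $a$ and $\beta$ as in Part \textit{ii}. By \eqref{eq:s}, and since $\gamma\le\theta\beta$ and $\beta\le1/2$, the right side is at most
\[
(1+O(\theta))\,\beta^{1+\eta/2}+2\theta\beta\le\beta\cdot\left(2^{-\eta/2}+O(\theta)\right)\le\beta .
\]
Part \textit{iii} follows by applying Part \textit{ii} with $\beta/|\cX|$ and taking a union bound.
\end{proof}

\begin{proof}[Proof of iv--v]
By \eqref{eq:s}, $\theta m\le(1+\theta)\eps W/2+O_\theta(\log(1/\gamma))$. The length now follows from Proposition~\ref{prop:filter} Part \textit{iii}. Sampling $T$ takes time $O_\theta(n+\|t\|_1)=O_\theta(n)$, and $m^*=O_\theta(n+\log(1/\gamma))$. The time bounds follow from Proposition~\ref{prop:filter} Part \textit{iv}.
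\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both of our lower bounds use accuracy at two confidence levels. A weak guarantee controls the few bins that we plant, and a strong guarantee controls the many bins among which they are hidden. We begin with the output length, adapting the space lower bound for membership filters \cite{CFGMW78}.

\begin{theorem}\label{thm:length}
Let $\cM:\cX^n\to\zo^S$ have both $(a_1,\beta_1)$- and $(a_2,\beta_2)$-per-query accuracy, where $\beta_1,\beta_2\in(0,1/2]$. Let $c=\lfloor a_1+a_2\rfloor+1$, $k=\lfloor n/c\rfloor$ and $q=\lceil1/\beta_2\rceil$. If $|\cX|>kq$, then
\[
S\ge k\cdot\left((1-\beta_1)\log\frac1{\beta_2}-2\right).
\]
\end{theorem}

\begin{proof}
Choose disjoint sets $\cX_1,\dots,\cX_k\subseteq\cX$ of size $q$ and one further element. Draw $X_i\in\cX_i$ uniformly and independently. Let $D$ contain $c$ copies of each $X_i$, with the further element filling any remaining rows. Let $Z=\cM(D)$ and $A_i=\{x\in\cX_i:\tc_x>a_2\}$.

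Since $c-a_1>a_2$, we have $p:=\Pr[X_i\in A_i]\ge1-\beta_1$. Also $\E|A_i|\le1+(q-1)\beta_2\le2$. So an independent copy of $X_i$ lies in $A_i$ with probability $p'\le2/q$. By the data processing inequality, the mutual information $I(X_i;Z)$ is at least the relative entropy between coins of biases $p$ and $p'$. Thus
\[
I(X_i;Z)\ge p\log(1/p')-1\ge(1-\beta_1)\log q-2 .
\]
The $X_i$ are independent, so $S\ge I(X_1,\dots,X_k;Z)\ge\sum_iI(X_i;Z)$.
\end{proof}

The next bound is a packing argument \cite{HT10}. It gains a factor of two by hiding both the bin that loses rows and the bin that receives them.

\begin{theorem}\label{thm:error}
Let $\cM$ be $(\eps,0)$-differentially private with both $(a_1,1/8)$- and $(a_2,\beta)$-per-query accuracy. Let $c=\lfloor a_1+a_2\rfloor+1$ and $q=\lceil1/\beta\rceil$. If $n\ge qc$ and $|\cX|>2q$, then
\[
a_1+a_2+1\ge\frac{2\ln(1/\beta)-7}{\eps}.
\]
\end{theorem}

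\begin{proof}
Choose disjoint sets $\cX_1,\cX_2$ of size $q$ and one further element. Let $D$ contain $c$ copies of each element of $\cX_1$, with the further element filling any remaining rows. For $x\in\cX_1$ and $y\in\cX_2$, obtain $D_{x,y}$ from $D$ by changing every copy of $x$ to $y$. Define
\[
A_1=\{x'\in\cX_1:\tc_{x'}<c-a_2\},\qquad A_2=\{y'\in\cX_2:\tc_{y'}>a_2\}.
\]
Let $E_{x,y}$ be the event that $x\in A_1$, $y\in A_2$, $|A_1|\le16$ and $|A_2|\le16$.

On input $D_{x,y}$, each of the first two conditions fails with probability at most $1/8$. So does each of the last two, by Markov's inequality, because $\E|A_i|\le1+(q-1)\beta\le2$. Hence $E_{x,y}$ has probability at least $1/2$ on $D_{x,y}$. Applying privacy $c$ times, it has probability at least $e^{-\eps c}/2$ on $D$. Any output lies in at most $256$ of the $q^2$ events. Therefore $q^2e^{-\eps c}/2\le256$, and the claim follows from $\ln512<7$.
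\end{proof}

\begin{corollary}\label{cor:lower}
Consider a sequence of histogram algorithms $\cM:\cX^n\to\zo^S$, each with $(B\ln(1/\beta),\beta)$-per-query accuracy for all $\beta\in[1/|\cX|,1/2]$, where $B\ge1$. All parameters may vary along the sequence.
\begin{enumerate}[label=\roman*.]
\item If $n/B\to\infty$ and $B|\cX|/n\to\infty$, then $S\ge(1-o(1))\cdot n/(B\ln2)$.
\item If $\cM$ is $(\eps,0)$-differentially private with $\eps\le1$, and $\eps n\to\infty$ and $|\cX|\to\infty$, then $B\ge(2-o(1))/\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of i]
Let $u=\min\{\ln(B|\cX|/n),\sqrt{n/B}\}$, which tends to infinity. Apply Theorem~\ref{thm:length} with $\beta_1=1/u$ and $\beta_2=e^{-u}\ge1/|\cX|$. Then $Bu\le c\le(1+o(1))Bu$. Since $n/(Bu)\ge u$, we get $k=(1-o(1))\,n/(Bu)$. Also $kq\le2e^un/(Bu)\le2|\cX|/u<|\cX|$. Hence $S\ge(1-o(1))\,ku/\ln2$.
\end{proof}

\begin{proof}[Proof of ii]
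We may assume $B\le2/\eps$. Apply Theorem~\ref{thm:error} with $1/\beta=\sqrt{\min\{\eps n,|\cX|\}}$. Its hypotheses eventually hold, because $q=o(|\cX|)$ and $qc=O(\sqrt{\eps n}\cdot\ln(\eps n)/\eps)=o(n)$. It gives $B\ln(8/\beta)+1\ge(2\ln(1/\beta)-7)/\eps$, and $\beta\to0$.
\end{proof}

Taking $B=(1+\eta)\cdot2/\eps$ shows that when $\log|\cX|\ll\eps n\ll|\cX|$, the length in Theorem~\ref{thm:intro} is within a factor $(1+\eta)^2+o(1)$ of the shortest possible for its accuracy. We do not claim that the leading constant of the simultaneous error is optimal.

\appendix

\section{Hashing with Integer Arithmetic}\label{app:hash}

We recall Dietzfelbinger's construction, which needs neither a prime nor an irreducible polynomial.

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Enlarge $u$ if necessary so that $2^u\ge r$, and let $B=v+r^2u$. Draw $a_0,\dots,a_{r-1}$ uniformly from $\Z/2^B\Z$. Map $x$ to the top $v$ bits of the $B$-bit number $\sum_ia_ix^i\bmod2^B$. The bounds on description length and time are immediate.

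Let $A$ be the Vandermonde matrix of $r$ distinct keys. Its determinant is a product of fewer than $r^2$ nonzero integers of absolute value below $2^u$. So it equals an odd number times $2^d$ for some $d\le r^2u$. Because $A\cdot\mathrm{adj}(A)=\det(A)\cdot I$, the image of $a\mapsto Aa$ contains the subgroup $H=2^{r^2u}(\Z/2^B\Z)^r$. The vector $Aa$ is uniform on this image, so adding an independent uniform element of $H$ does not change its distribution. That addition makes the top $v$ bits of the $r$ coordinates independent and uniform.
\end{proof}

\end{document}
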